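# Minimax Estimation of Max-Sliced Mutual Information

Claude

*Autonomous unpublished manuscript*

## Abstract

Max-sliced mutual information (mSMI) measures dependence through the most informative pair of $k$-dimensional linear projections. The existing guarantee for estimating it, due to Tsur, Goldfeld, and Greenewald, asserts the parametric rate for compactly supported distributions whose log-density has $k+3$ bounded derivatives. This work determines the minimax absolute-error risk at every smoothness level $s>0$. It is of exact order
$$n^{-1/2}+\big(\sqrt{\log n}/n\big)^{2s/(2s+k)}.$$
The parametric rate is therefore attainable if and only if $s>k/2$, and in that range we also derive the limit distribution of the estimator. The upper bound holds on arbitrary known compact supports, with a constant that depends on the support only through its radius. We further show that the earlier neural estimation bound fails in its stated generality, and that no estimator which ignores the support can have such a guarantee.

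## 1 Introduction

Mutual information is hard to estimate in high dimensions, which has motivated dependence measures built from low-dimensional projections. Average-sliced mutual information [2, 3] integrates over the projections, while the mSMI of Tsur, Goldfeld, and Greenewald [1] maximizes over them. In both cases, the aim is for the statistical difficulty to be governed by the projection dimension $k$. The available guarantees rest on the theory of neural divergence estimation [4] (see [5] for a recent algorithmic counterpart). In particular, [1, Theorem 1] states an $O(\ell^{-1/2}+n^{-1/2})$ error bound for mSMI with $\ell$ neurons and $n$ samples, assuming $k+3$ derivatives. We are not aware of a later improvement.

Classical functional estimation suggests that far less smoothness should suffice. For smooth integral functionals of a $D$-dimensional density, the parametric threshold is $D/4$, and the rate below it is $n^{-4s/(4s+D)}$ [6–10]. Two obstacles separate this theory from mSMI. First, projected densities inherit the geometry of the support. They can be discontinuous and arbitrarily small, and small densities generally slow down entropy estimation [11]. Second, mSMI is a supremum over a continuum of projections, so a risk bound for each one is not enough. This work overcomes both obstacles.

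### 1.1 Contributions

Our main result, Theorem 1, gives matching upper and lower bounds on the minimax risk of mSMI for all $s>0$. It reduces the smoothness needed for the parametric rate from $k+3$ to any $s>k/2$ and shows that this threshold is sharp. For $k=1$, any Hölder exponent above $1/2$ replaces four derivatives. At and below the threshold, maximizing over projections has an unavoidable logarithmic cost, which we identify exactly. Above it, we obtain a limit distribution.

The upper bound relies on two structural results that need no boundary regularity. The first reduces the supremum to polynomially many projections, chosen independently of the distribution. The second constructs kernels that estimate a projected density with $2k$-dimensional bias and variance, even when that density is not smooth. These kernels are used to correct a variational objective to third order, following the Taylor expansion approach of [7–10].

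The resulting estimator is not a neural network, and it uses the supports, which are fixed in the minimax problem of [1]. Proposition 3 explains this change. It gives a distribution that violates the bound of [1, Theorem 1], and shows that using the support is necessary for any bound whose constant depends on it only through the radius.

## 2 Background and Preliminaries

**Notation.** We write $|F|$ for the Lebesgue measure of a set, $\mu\phi=\int\phi\,d\mu$, and $\mathrm{St}(k,d)$ for the set of $d\times k$ matrices with orthonormal columns. Minimum and maximum are denoted by $\wedge$ and $\vee$. The class $\mathcal C^s_b(\mathcal U)$ consists of functions whose partial derivatives of orders $0,\dots,\lfloor s\rfloor$ are continuous and bounded by $b$. For noninteger $s$, those of order $\lfloor s\rfloor$ must also be $(s-\lfloor s\rfloor)$-Hölder with constant $b$.

Kernels are identified with integral operators with respect to Lebesgue measure, and $\|\cdot\|_{\mathsf{HS}}$ is the Hilbert–Schmidt norm. The Schur norm
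$$\|K\|_{\mathsf S}:=\sup_z\int|K(z,z')|\,dz'\ \vee\ \sup_{z'}\int|K(z,z')|\,dz$$
bounds the $L^2$ and $L^\infty$ operator norms of $K$ and its adjoint $K^*$.

**Max-sliced mutual information.** For $1\le k\le d_x\wedge d_y$, the mSMI of $(X,Y)\sim\mu$ is [1]
$$\overline{\mathsf{SI}}_k(X;Y):=\sup_{(A,B)\in\mathrm{St}(k,d_x)\times\mathrm{St}(k,d_y)}\mathsf I(A^\intercal X;B^\intercal Y).$$
The neural estimator $\widehat{\mathsf{SI}}_k^{n,\ell}$ of [1] is the supremum of the Donsker–Varadhan (DV) objective
$$\frac1n\sum_{i}\phi(X_i,Y_i)-\log\Big(\frac1n\sum_i e^{\phi(X_i,Y_{\sigma(i)})}\Big),$$
where $\sigma$ is a permutation without fixed points. The critic $\phi$ ranges over $\ell$-neuron ReLU networks applied to $(A^\intercal x,B^\intercal y)$. These networks have bounded parameters and are $2a_\ell$-Lipschitz, with $a_\ell=\log\log\ell\vee1$.

**Distribution class.** Fix compact sets $\mathcal X\subset\mathbb R^{d_x}$ and $\mathcal Y\subset\mathbb R^{d_y}$. Put $\mathcal Z=\mathcal X\times\mathcal Y$, $d=d_x+d_y$, and $R=\sup_{z\in\mathcal Z}\|z\|$. Let $\mathcal P^s(M,b)$ be the class of distributions on $\mathcal Z$ with $\mathsf I(X;Y)\le M$ and a density $f$ such that
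$$\log f=r|_{\mathcal Z}\quad\text{for some }r\in\mathcal C^s_b(\mathcal U)\text{ and some convex open }\mathcal U\supset\mathcal Z.$$
For convex supports, $\mathcal P^{k+3}(M,b)$ is exactly the class of [1]. For other supports, the only difference is that $\mathcal U$ is convex. Without this requirement, $r$ could take unrelated constant values on arbitrarily close components of $\mathcal Z$.

Unless stated otherwise, $C,c>0$ depend only on $(k,s,b,R)$. Note that $e^{-b}\le|\mathcal Z|\le e^b$, which bounds $d$ in terms of $(b,R)$. On $\mathcal Z$, the density lies in $[e^{-b},e^b]$ and is $(s\wedge1)$-Hölder with constant $C$. By Taylor's theorem, for each cube $Q$ of side $h\le1$ there is a polynomial $P$ of degree at most $\lfloor s\rfloor$ with
$$\sup_{\mathcal Z\cap Q}|f-P|\le Ch^s.\tag{1}$$

## 3 Structural Properties of Projected Densities

Let $W\in\mathrm{St}(D,d)$ with $D\in\{k,2k\}$. For a function $\phi$ on $\mathcal Z$, extended by zero, define
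$$\mathsf R_W\phi(z):=\int_{\ker W^\intercal}\phi(z+w)\,dw,\qquad p_W:=\mathsf R_W1_{\mathcal Z},\qquad\Pi_W\phi:=\frac{\mathsf R_W\phi}{p_W}.$$
When $D=d$, $\mathsf R_W$ is the identity. The operator $\Pi_W$ is conditional expectation given $W^\intercal z$ under the uniform law on $\mathcal Z$. Fubini's theorem gives
$$\int_{\mathcal Z}p_W^{-1}\le C,\qquad\text{hence}\qquad|\{z\in\mathcal Z:p_W(z)\le\tau\}|\le C\tau.\tag{2}$$
Set $g_W:=\Pi_Wf\in[e^{-b},e^b]$ and $H_W:=\int_{\mathcal Z}g_W\log g_W=\mu\log g_W$.

We view $A$ and $B$ as elements of $\mathrm{St}(k,d)$ by padding with zero rows, and write $A\oplus B$ for their block-diagonal sum. The uniform law on $\mathcal Z$ is a product measure, so the information density of the projected pair is
$$\iota_{A,B}:=\log\frac{g_{A\oplus B}}{|\mathcal Z|\,g_Ag_B}.$$
Consequently,
$$\mathsf I(A^\intercal X;B^\intercal Y)=\mu\iota_{A,B}=H_{A\oplus B}-H_A-H_B-\log|\mathcal Z|.\tag{3}$$

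On a rough support, a tiny rotation of $W$ can change $g_W$ substantially. Nevertheless, polynomially many projections represent them all.

**Proposition 1 (Finite slicing).** *For each $\epsilon\in(0,1/2]$, there is a partition of $\mathrm{St}(D,d)$ into at most $\epsilon^{-C}$ cells with the following property. If $W$ and $W'$ share a cell, then $\|g_W-g_{W'}\|_{L^2(\mathcal Z)}\le C\epsilon$ for every $\mu\in\mathcal P^s(M,b)$.*

The proof, in Appendix A.1, approximates $\mathsf R_W$ by a Fourier multiplier and observes that these multipliers form a VC class.

Next, fix $W$ and stratify $\mathcal Z$ by the volume of the fibers. Let $\Omega_1=\{p_W>1/2\}$ and $\Omega_\tau=\{\tau/2<p_W\le\tau\}$ for $\tau=1/2,1/4,\dots$. By (2), the measure $\nu_\tau(dz):=\tau^{-1}1_{\Omega_\tau}(z)\,dz$ has mass at most $C$. Define
$$\beta:=\frac s{2k}\wedge\frac13,\qquad\gamma:=\beta\wedge\frac15.$$

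**Proposition 2 (Sliced kernels).** *For each $W$, $\tau$, and $m\ge1$, there is a kernel $K_m=\sum_{i=0}^JK_{m,i}$ on $\Omega_\tau\times\mathcal Z$, with $J\le\log_2(m/\tau)$. It does not depend on $\mu$, depends on its first argument only through $W^\intercal z$, and satisfies the following.*

1. ***Stability:*** *$\|K_{m,i}\|_{\mathsf S}\le C$ and $\sup_z\int|K_m(z,z')|\,dz'\le C$.*
2. ***Size:*** *$|K_{m,i}|\le Cw_im/\tau^2$, where $0<w_i\le1$ and $\sum_iw_i^{1/4}\le C$.*
3. ***Bias:*** *For all $\mu\in\mathcal P^s(M,b)$,*
$$\|K_mf-g_W\|_{L^2(\nu_\tau)}\le Cm^{-\beta},\qquad\|K_mf-g_W\|_{L^4(\nu_\tau)}\le Cm^{-\gamma}.$$

This is proven in Appendix A.2 by smoothing in the ambient space and then averaging over fibers. The variance reduction from averaging is the partial means principle [12], and local polynomial density estimation on complicated known domains was studied in [13]. To handle all compact sets, we use coarser cubes where the support is thin, in the spirit of [14].

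## 4 Minimax Estimation of Max-SMI

### 4.1 Estimator and Algorithm

By (3), it suffices to estimate $H_W$. Write $g=g_W$, let $\hat g$ be a function of $W^\intercal z$ with values in $[e^{-b},e^b]$, and put $\Delta=g-\hat g$. Expanding $x\log x$ around $\hat g$ gives
$$H_W=\mu\log\hat g+1-\int_{\mathcal Z}\hat g+\int_{\mathcal Z}\Big(\frac{\Delta^2}{2\hat g}-\frac{\Delta^3}{6\hat g^2}+O(\Delta^4)\Big).\tag{4}$$
The first three terms form the convex duality objective of [15] at the critic $\log\hat g$. We estimate both this objective and its gap.

Set
$$t=\lceil\log n\rceil,\qquad\eta=\frac{s\wedge1}{8d},\qquad\zeta=\frac9{2+6\gamma}.$$
Let $\mathcal T$ be the set of powers of $2$ in $[n^{-1/2+\eta},1]$, and let $\Omega_0=\mathcal Z\setminus\bigcup_{\tau\in\mathcal T}\Omega_\tau$. On the stratum $\tau\in\mathcal T$, use
$$N=n\tau^2,\qquad m_j=2^jN^{1/(1+2\gamma)}\ \ (j\ge0),\qquad m_\star=(n^2\tau^3/t)^{1/(1+4\beta)}.$$
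Reserve $\lfloor n/t\rfloor$ of the $n$ i.i.d. observations as a pilot sample, with empirical measure $\lambda_0$. The rest form the main sample, with empirical measure $\mu_n$. For a measure $\lambda$, write $K_m\lambda=\int K_m(\cdot,z')\lambda(dz')$. We assume $n\ge C$ and output zero otherwise.

**Pilot critic.** On $\Omega_\tau$, let $\hat g$ be $K_{m_0}\lambda_0$ clipped to $[e^{-b},e^b]$. On $\Omega_0$, let $\hat g=\Pi_W\hat f$. Here $\hat f$ is the histogram $\lambda_0(Q)/|\mathcal Z\cap Q|$ on a grid of side $n^{-1/(4d)}$, clipped to the same interval.

**Quadratic correction.** Let $\lambda_1,\lambda_2$ be the empirical measures of two equal halves of the main sample. With $\hat\Delta^{(l)}=K_{m_\star}\lambda_l-\hat g$, set
$$\hat U_\tau:=\frac2\tau\int_{\Omega_\tau}\frac{\hat\Delta^{(1)}}{\hat g}\,d\lambda_2-2\int\hat\Delta^{(1)}d\nu_\tau-\int\frac{\hat\Delta^{(1)}\hat\Delta^{(2)}}{\hat g}\,d\nu_\tau.$$

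**Cubic correction.** Let $\hat\Delta_0(\lambda)=K_{m_0}\lambda-\hat g$ and $\hat\Delta_j(\lambda)=(K_{m_j}-K_{m_{j-1}})\lambda$ for $j\ge1$. Split the main sample again, into $t$ disjoint triples of equal blocks, discarding any remainder. Let $\hat V_\tau$ be the median, over the corresponding triples of empirical measures $(\lambda,\lambda',\lambda'')$, of
$$\sum_{m_{j_1}m_{j_2}m_{j_3}\le N^\zeta}\ \int\hat g^{-2}\,\hat\Delta_{j_1}(\lambda)\,\hat\Delta_{j_2}(\lambda')\,\hat\Delta_{j_3}(\lambda'')\,d\nu_\tau.\tag{5}$$
Dropping products of high-resolution terms from a cubic statistic is an idea from [9, 10].

**Maximization.** Define
$$\hat H_W:=\mu_n\log\hat g+1-\int_{\mathcal Z}\hat g+\sum_{\tau\in\mathcal T}\tau\Big(\frac{\hat U_\tau}2-\frac{\hat V_\tau}6\Big).$$
Apply Proposition 1 with $\epsilon=1/n$, and classify pairs $(A,B)$ by the cells containing $A$, $B$, and $A\oplus B$. Let $\mathcal N$ contain one pair from each nonempty class, so that it has at most $n^C$ elements. The estimator $\widetilde{\mathsf{SI}}_k^{\,n}$ is
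$$\max_{(A,B)\in\mathcal N}\big(\hat H_{A\oplus B}-\hat H_A-\hat H_B\big)-\log|\mathcal Z|,\tag{6}$$
clipped to $[0,3b]$.

### 4.2 Performance Guarantees

**Theorem 1 (Minimax estimation error).** *Let $s,M,b>0$ and $n\ge2$, and set*
$$\varepsilon_n:=n^{-1/2}+\Big(\frac{\sqrt{\log n}}n\Big)^{\frac{2s}{2s+k}}.$$

1. *For all compact $\mathcal X,\mathcal Y$,*
$$\sup_{\mu\in\mathcal P^s(M,b)}\mathbb E\Big|\widetilde{\mathsf{SI}}_k^{\,n}-\overline{\mathsf{SI}}_k(X;Y)\Big|\le C\varepsilon_n,$$
*where $C$ depends only on $k$, $s$, $b$, and the radius $R$.*

2. *Suppose that $\mathcal X,\mathcal Y$ have nonempty interiors, $k<d_x\vee d_y$, and $b>\big|\log|\mathcal Z|\big|$. Then*
$$\inf_T\sup_{\mu\in\mathcal P^s(M,b)}\mathbb E\Big|T-\overline{\mathsf{SI}}_k(X;Y)\Big|\ge c\,\varepsilon_n,$$
*where the infimum is over all estimators and $c>0$ does not depend on $n$.*

The two parts are proven in Appendices A.3 and A.4. The conditions on $k$ and $b$ exclude only degenerate cases. If $k=d_x=d_y$, there is nothing to maximize. If $b\le|\log|\mathcal Z||$, the class contains at most the uniform law.

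**Remark 1 (Parametric threshold).** The minimax risk is of order $n^{-1/2}$ exactly when $s>k/2$. At $s=k/2$, it is of order $(\log n)^{1/4}n^{-1/2}$.

**Remark 2 (Cost of maximization).** The exponent $2s/(2s+k)$ is the classical one in dimension $2k$. The ambient dimension thus affects neither the exponent nor the power of the logarithm. The same replacement of $n$ by $n/\sqrt{\log n}$ occurs in adaptation to unknown smoothness [17, 18]. Here the smoothness is known, and the logarithm comes from the unknown projection.

Let $\mathcal I$ be the closure of $\{\iota_{A,B}\}$ in $L^2(\mu)$, which is compact by Proposition 1. Let $\mathcal I^\star$ be the set of maximizers of $\iota\mapsto\mu\iota$ over $\mathcal I$.

**Corollary 1 (Limit distribution).** *If $s>k/2$ and $\mu\in\mathcal P^s(M,b)$, then*
$$\sqrt n\Big(\widetilde{\mathsf{SI}}_k^{\,n}-\overline{\mathsf{SI}}_k(X;Y)\Big)\xrightarrow{d}\max_{\iota\in\mathcal I^\star}\mathbb G(\iota),$$
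*where $\mathbb G$ is the centered continuous Gaussian process with covariance $\mathrm{Cov}_\mu(\iota,\iota')$. If $\mathcal I^\star=\{\iota^\star\}$, the limit is normal with variance $\mathrm{Var}_\mu(\iota^\star)$.*

The proof is given in Appendix A.5.

### 4.3 Comparison to Neural Estimation

**Proposition 3 (Role of the support).** *Let $k=1$, $d_x=2$, $d_y=1$, and $s>0$. There are $M,b,c>0$ for which the following hold, with supports of radius $\sqrt6$.*

1. *There are supports and a distribution $\mu\in\mathcal P^s(M,b)$ such that, for every $\ell$,*
$$\liminf_{n\to\infty}\mathbb E\Big|\widehat{\mathsf{SI}}_1^{n,\ell}-\overline{\mathsf{SI}}_1(X;Y)\Big|\ge c\,(\log\log\ell\vee1)^{-2}.$$
2. *For every $n$ and every function $T$ of the sample alone, there are supports and a distribution $\mu\in\mathcal P^s(M,b)$ with $\mathbb E|T-\overline{\mathsf{SI}}_1(X;Y)|\ge c$.*

The proof is given in Appendix A.6.

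**Remark 3 (Relation to the earlier bound).** For $s=4$, these distributions belong to the class of [1], so Theorem 1 there requires further assumptions. Its proof uses smoothness of the projected log-densities, which fails here, and it interchanges the maximum over projections with the expectation. Propositions 2 and 1, respectively, address these two points. None of our proofs relies on that theorem.

## 5 Conclusion

This paper determined the minimax rate for estimating mSMI at every smoothness level, including the logarithmic factor, and located the parametric threshold at $k/2$. The result is statistical, and we make no claim that the estimator is computationally practical. Its constants also depend on the ambient dimension through the radius. The sharp dependence on a growing dimension, and a gradient-based method that attains the rate, remain open.

## References

[1] D. Tsur, Z. Goldfeld, and K. Greenewald. Max-sliced mutual information. *NeurIPS*, 2023. arXiv:2309.16200.

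[2] Z. Goldfeld and K. Greenewald. Sliced mutual information: A scalable measure of statistical dependence. *NeurIPS*, 2021.

[3] Z. Goldfeld, K. Greenewald, T. Nuradha, and G. Reeves. $k$-sliced mutual information: A quantitative study of scalability with dimension. *NeurIPS*, 2022.

[4] S. Sreekumar and Z. Goldfeld. Neural estimation of statistical divergences. *J. Mach. Learn. Res.*, 2022.

[5] M. Foss and A. Lamperski. A neural network algorithm for KL divergence estimation with quantitative error bounds. arXiv:2510.05386.

[6] P. Bickel and Y. Ritov. Estimating integrated squared density derivatives: Sharp best order of convergence estimates. *Sankhyā A*, 1988.

[7] L. Birgé and P. Massart. Estimation of integral functionals of a density. *Ann. Statist.*, 1995.

[8] B. Laurent. Efficient estimation of integral functionals of a density. *Ann. Statist.*, 1996.

[9] G. Kerkyacharian and D. Picard. Estimating nonquadratic functionals of a density using Haar wavelets. *Ann. Statist.*, 1996.

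[10] E. Tchetgen, L. Li, J. Robins, and A. van der Vaart. Minimax estimation of the integral of a power of a density. *Statist. Probab. Lett.*, 2008.

[11] Y. Han, J. Jiao, T. Weissman, and Y. Wu. Optimal rates of entropy estimation over Lipschitz balls. *Ann. Statist.*, 2020.

[12] W. Newey. Kernel estimation of partial means and a general variance estimator. *Econometric Theory*, 1994.

[13] K. Bertin, N. Klutchnikoff, and F. Ouimet. A new adaptive local polynomial density estimation procedure on complicated domains. arXiv:2308.01156.

[14] M. Birman and M. Solomyak. Piecewise-polynomial approximations of functions of the classes $W_p^\alpha$. *Mat. Sb.*, 1967.

[15] X. Nguyen, M. Wainwright, and M. Jordan. Estimating divergence functionals and the likelihood ratio by convex risk minimization. *IEEE Trans. Inf. Theory*, 2010.

[16] Yu. Ingster and I. Suslina. *Nonparametric Goodness-of-Fit Testing Under Gaussian Models*. Springer, 2003.

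[17] S. Efromovich and M. Low. On optimal adaptive estimation of a quadratic functional. *Ann. Statist.*, 1996.

[18] R. Mukherjee, E. Tchetgen Tchetgen, and J. Robins. Lepski's method and adaptive estimation of nonlinear integral functionals of density. arXiv:1508.00249.

[19] A. van der Vaart and J. Wellner. *Weak Convergence and Empirical Processes*. Springer, 1996.

[20] E. Giné, R. Latała, and J. Zinn. Exponential and moment inequalities for U-statistics. *High Dimensional Probability II*, 2000.

## A Proofs

### A.1 Proof of Proposition 1

Intersect $\mathcal Z$ with a grid of side $\epsilon^{1/(s\wedge1)}$ to obtain pieces $F_1,\dots,F_L$, with $L\le\epsilon^{-C}$. Every density in the class is uniformly within $C\epsilon$ of a step function $\bar f=\sum_lc_l1_{F_l}$ with $|c_l|\le e^b$. Since $\Pi_W$ is a contraction, it suffices to treat such step functions.

Let $\sigma=\epsilon^{-2}$, and define $\mathsf R^\sigma_W$ by inserting the weight $e^{-\|w\|^2/(2\sigma^2)}$ in the integral defining $\mathsf R_W$. Only $\|w\|\le2R$ contributes when $z\in\mathcal Z$, so
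$$\sum_l\big|(\mathsf R_W-\mathsf R_W^\sigma)1_{F_l}\big|\le C\sigma^{-2}\quad\text{on }\mathcal Z.$$
The operator $\mathsf R_W^\sigma$ has Fourier multiplier $(2\pi\sigma^2)^{(d-D)/2}e_W$, where
$$e_W(\xi)=\exp\big(-\sigma^2\xi^\intercal(\mathrm I_d-WW^\intercal)\xi/2\big).$$

A fixed monotone transform of a finite-dimensional function space is VC-subgraph, with index bounded in terms of that dimension [19, Lemmas 2.6.15 and 2.6.18]. This applies to exponentials of quadratic forms, and $0\le e_W\le1$. Hence $\{e_W\}$ has $u$-covering number at most $Cu^{-C}$ in $L^2$ of every probability measure, uniformly in $\sigma$ [19, Theorem 2.6.7].

Apply this to the normalization of $\sum_l|\widehat{1_{F_l}}(\xi)|^2d\xi$, whose mass is $|\mathcal Z|$ for the unitary Fourier transform. With $u=\epsilon^4/(\sigma^d\sqrt L)$, we obtain at most $\epsilon^{-C}$ cells. If $W,W'$ share a cell, Plancherel's theorem gives
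$$\sum_l\big\|(\mathsf R^\sigma_W-\mathsf R^\sigma_{W'})1_{F_l}\big\|_{L^2}^2\le C\sigma^{2d}u^2.$$
By Cauchy–Schwarz, the function $\psi:=\sum_l|(\mathsf R_W-\mathsf R_{W'})1_{F_l}|$ satisfies
$$\int_{\mathcal Z}\psi\le C(\sigma^{-2}+\sqrt L\sigma^du)\le C\epsilon^4.$$

Finally, almost everywhere on $\mathcal Z$,
$$|\Pi_W\bar f-\Pi_{W'}\bar f|\le\frac{|\mathsf R_W\bar f-\mathsf R_{W'}\bar f|+|\Pi_{W'}\bar f|\,|p_W-p_{W'}|}{p_W}\le\frac{2e^b\psi}{p_W}.$$
The left side is also at most $2e^b$, so its square is at most $C(\psi/p_W)^{1/2}$. By Cauchy–Schwarz and (2), this has integral at most $C\epsilon^2$. $\square$

### A.2 Proof of Proposition 2

Let $\mathcal V$ be the space of polynomials on $\mathbb R^d$ of degree at most $\lfloor s\rfloor$, and let $q=\dim\mathcal V$. We first show that polynomials can be stably reproduced on most of any set.

**Lemma 1.** *For every bounded Borel set $F$ and $v>0$, there are $G\subset F$ with $|F\setminus G|\le qv$ and a kernel $S$ on $G\times F$ such that*
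$$|S|\le q/v,\qquad\int_F|S(z,z')|\,dz'\le q,\qquad SP=P\ \text{ on }G\ \text{ for all }P\in\mathcal V.$$

*Proof.* If $|F|\le v$, take $G=\emptyset$. Otherwise, let $\mathcal K$ be the set of functions $\varphi$ on $F$ with $\|\varphi\|_{L^1}\le1$ and $\|\varphi\|_\infty\le1/v$. This set is convex, symmetric, and weakly compact in $L^2(F)$. A nonzero polynomial is nonzero almost everywhere, so $\|P\|_{\mathcal K}:=\max_{\varphi\in\mathcal K}\int_FP\varphi$ is a norm on $\mathcal V$. Its dual unit ball is the image of $\mathcal K$ in $\mathcal V^*$.

Auerbach's lemma states that a finite-dimensional normed space has a basis of unit vectors whose dual functionals also have unit norm. We thus obtain a basis $P_1,\dots,P_q$ with $\|P_l\|_{\mathcal K}=1$, and $\varphi_1,\dots,\varphi_q\in\mathcal K$ with $\int_FP_l\varphi_j=1_{\{l=j\}}$.

The set $\{z\in F:|P_l(z)|>1\}$ has measure less than $v$. Otherwise it would contain a set $F'$ of measure $v$, and testing against $v^{-1}\mathrm{sign}(P_l)1_{F'}\in\mathcal K$ would give $\|P_l\|_{\mathcal K}>1$. Now take $G=\{z\in F:\max_l|P_l(z)|\le1\}$ and $S(z,z')=\sum_lP_l(z)\varphi_l(z')$. $\square$

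**Construction.** Put $x_i=2^i\tau$, and let $J\ge0$ be the largest integer with $x_J\le m^{5/6}$. For $0\le i\le J$, let $h_i$ be the largest power of $2$ satisfying
$$h_i^{2k}\le(1\vee x_i)^{6/5}/m.$$
Then $h_0\le\dots\le h_J\le1$. In each dyadic cube $Q$ of side $h_i$, apply Lemma 1 with $F=\mathcal Z\cap Q$ and $v=2^{-i}|Q|$. Let $G_i$ be the union of the resulting sets, and define
$$F_i=G_i\setminus\bigcup_{j<i}G_j\quad(i\le J),\qquad F_{J+1}=\mathcal Z\setminus\bigcup_{j\le J}G_j.$$
For $i\ge1$, the set $F_i$ is disjoint from $G_{i-1}$. Hence every dyadic cube $Q$ of side at least $h_{i-1}$ satisfies
$$|F_i\cap Q|\le2q\,2^{-i}|Q|.\tag{7}$$
For $i=0$, this holds trivially for every cube. Summing over unit cubes gives $|F_i|\le C2^{-i}$.

Let $S_i(z,z')$ be the kernel from Lemma 1 when $z\in F_i$ and $z,z'$ share a dyadic cube of side $h_i$, and zero otherwise. Set
$$K_{m,i}(\cdot,z'):=1_{\Omega_\tau}\Pi_W[S_i(\cdot,z')].$$

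**Proof of 1.** We have $\int|S_i(z,z')|\,dz'\le q1_{F_i}(z)$. The $F_i$ are disjoint, which gives both row bounds. Since $|S_i|\le q2^ih_i^{-d}$, (7) gives $\int|S_i(z,z')|\,dz\le2q^2$. The column bound follows because $\Pi_W$ contracts $L^1(\mathcal Z)$.

**Proof of 2.** A fiber meets a cube of side $h_i$ in volume at most $Ch_i^{d-D}\le Ch_i^{d-2k}$. Since $p_W>\tau/2$ on $\Omega_\tau$,
$$|K_{m,i}|\le C\,2^ih_i^{-2k}/\tau\le Cw_im/\tau^2,\qquad w_i:=x_i\wedge x_i^{-1/5}.$$
The $x_i$ are distinct powers of $2$, so $\sum_iw_i^{1/4}\le C$.

**Proof of 3.** Let $S=\sum_iS_i$, and let $(a,\theta)$ be either $(2,\beta)$ or $(4,\gamma)$. By (1) and polynomial reproduction, $|Sf-f|\le Ch_i^s$ on $F_i$ for $i\le J$. Since $2k\theta\le s$,
$$|Sf-f|\le Cm^{-\theta}(1\vee x_i)^{6\theta/5}\quad\text{on }F_i.$$
This also holds for $i=J+1$, where $Sf=0$ and $x_{J+1}^{6/5}>m$.

On $\Omega_\tau$ we have $K_mf-g_W=\Pi_W(Sf-f)$, and $\Omega_\tau$ is a union of fibers. Jensen's inequality and $\nu_\tau(F_i)\le C/x_i$ therefore give
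$$\int|K_mf-g_W|^ad\nu_\tau\le Cm^{-a\theta}\Big(1+\sum_{i:\,x_i>1}x_i^{6a\theta/5-1}\Big).$$
The sum is bounded because $a\theta\le4/5<5/6$. $\square$

### A.3 Proof of Theorem 1: Upper Bound

We say that a bound holds *with overwhelming probability* (w.o.p.) if, for every $a>0$, it holds with probability at least $1-C_an^{-a}$ when its constant is allowed to depend on $a$. All such statements are uniform in $\mu$ and $W$. The symbol $\lessapprox$ denotes an inequality up to a factor $Ct^C$.

We use the following form of [20, Theorem 3.3]. Let $\lambda_1,\lambda_2$ be independent empirical measures of $n'$ draws from $\mu$ each, let $\Psi$ be a bounded kernel, and let $x\ge1$. With probability at least $1-Ce^{-x}$,
$$\big|[(\lambda_2-\mu)\otimes(\lambda_1-\mu)]\Psi\big|\le C\Big(\frac{\sqrt x\,\|\Psi\|_{L^2(\mu\otimes\mu)}}{n'}+\frac{x\|\Psi\|_{\mathrm{op}}}{n'}+\frac{x^{3/2}B_\Psi}{n'^{3/2}}+\frac{x^2\|\Psi\|_\infty}{n'^2}\Big).\tag{8}$$
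Here $C$ is universal, $\|\Psi\|_{\mathrm{op}}$ is the norm of the associated bilinear form on $L^2(\mu)$, and $B_\Psi$ is the largest $L^2(\mu)$ norm of a row or column. The cited theorem concerns centered kernels, and centering increases these norms by at most a universal factor.

Put $\alpha=4\beta/(1+4\beta)\le4/7$. The key step is the following expansion.

**Lemma 2.** *For each $W$, w.o.p.,*
$$\big|\hat H_W-H_W-(\mu_n-\mu)\log g_W\big|\le C\big((\sqrt t/n)^\alpha+n^{-1/2-c}\big).$$

*Proof.* We first work on a fixed stratum $\tau\in\mathcal T$. Write $\nu=\nu_\tau$ and $\|\cdot\|_a$ for the $L^a(\nu)$ norm. Note that $N\ge n^{2\eta}$.

**Linear statistics.** Every resolution used by the estimator is at most $n^5$, so $\|K_m\|_{\mathsf S}\le Ct$. Every block has at least $cn/t$ observations. For a block with empirical measure $\lambda$, put $\xi=K_m(\lambda-\mu)$.

Proposition 2 bounds both $|K_m|$ and $\mu[K_m(z,\cdot)^2]$ by $Cm/\tau^2$. A variance computation and Bernstein's inequality give
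$$\mathbb E\,\xi(z)^2\lessapprox\frac mN,\qquad\text{and, if }m\le N,\qquad\big(\mathbb E|\xi(z)|^t\big)^{1/t}\lessapprox\sqrt{\frac mN}.\tag{9}$$
For fixed $\psi$, we have $\int\psi\xi\,d\nu=(\lambda-\mu)\Phi$ with $\Phi=\tau^{-1}K_m^*\psi$. The Schur bound gives $\mu\Phi^2\le Ct^2\|\psi\|_2^2/\tau$ and $\|\Phi\|_\infty\le Ct\|\psi\|_\infty/\tau$. Therefore
$$\mathbb E\Big(\int\psi\xi\,d\nu\Big)^2\lessapprox\frac{\|\psi\|_2^2}N,\qquad\Big|\int\psi\xi\,d\nu\Big|\lessapprox\frac{\|\psi\|_2}{\sqrt N}+\frac{\|\psi\|_\infty}N\quad\text{w.o.p.}\tag{10}$$
The same bounds hold for $\tau^{-1}(\lambda-\mu)(1_{\Omega_\tau}\psi)$.

**Pilot error.** Let $\delta=m_0^{-\gamma}=\sqrt{m_0/N}$ and $\xi=K_{m_0}(\lambda_0-\mu)$. Minkowski's inequality and (9) give $(\mathbb E\|\xi\|_4^t)^{1/t}\lessapprox\delta$. Clipping does not increase the error, so Markov's inequality and Proposition 2 yield
$$\|\Delta\|_4\lessapprox\delta=N^{-\gamma/(1+2\gamma)}\quad\text{w.o.p.}\tag{11}$$

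The histogram has at most $Cn^{1/4}$ cells. Those of volume less than $n^{-4/5}$ have total volume at most $Cn^{-11/20}$. On all the others, Bernstein's inequality gives, w.o.p.,
$$|\hat f-f|\le C(n^{-2\eta}+tn^{-1/10})\le Cn^{-\eta},$$
since $\eta\le1/16$. By (2), $|\Omega_0|\le Cn^{-1/2+\eta}$. Jensen's inequality then gives
$$\int_{\Omega_0}\Delta^2\le\int_{\Omega_0}(\hat f-f)^2\le C\big(n^{-1/2-\eta}+n^{-11/20}\big).\tag{12}$$
From now on, condition on a pilot sample for which (12) holds and (11) holds on every stratum.

**Quadratic term.** Write $K=K_{m_\star}$, $\omega=1_{\Omega_\tau}/\hat g$, $\bar\Delta=Kf-\hat g$, and $\xi_l=K(\lambda_l-\mu)$. The choice of $m_\star$ gives
$$e_\tau:=m_\star^{-2\beta}=\Big(\frac{tm_\star}{n^2\tau^3}\Big)^{1/2}=\Big(\frac{\sqrt t}{n\tau^{3/2}}\Big)^\alpha\le Cn^{-c}.$$
A function of $W^\intercal z$ has the same integral against $f$ as against $g$. Expanding $\hat U_\tau$ thus yields
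$$\begin{aligned}\hat U_\tau-\int\omega\Delta^2d\nu={}&-\int\omega(\Delta-\bar\Delta)^2d\nu\\&+\int\omega(2\Delta-\bar\Delta)\xi_1\,d\nu-\int\omega\bar\Delta\xi_2\,d\nu+\frac2\tau(\lambda_2-\mu)(\omega\bar\Delta)\\&+[(\lambda_2-\mu)\otimes(\lambda_1-\mu)]\Psi,\end{aligned}$$
where $\Psi$ is the kernel of $\tau^{-1}(2\omega K-K^*\omega K)$.

The first line is $O(e_\tau)$ by Proposition 2. The functions $\Delta$ and $\bar\Delta$ are bounded by $C$ and have $L^2(\nu)$ norm at most $CN^{-c}$. By (10), the second line is $\lessapprox N^{-1/2-c}$ in absolute value, w.o.p.

For the third line, Proposition 2 and $|\Omega_\tau|\le C\tau$ give $\|K_{m_\star,i}\|_{\mathsf{HS}}^2\le Cw_im_\star/\tau$. Bounding either factor in operator norm and the other in Hilbert–Schmidt norm, we get
$$\|K_{m_\star,i}^*\,\omega K_{m_\star,j}\|_{\mathsf{HS}}\le C\sqrt{(w_i\wedge w_j)m_\star/\tau}\le C(w_iw_j)^{1/4}\sqrt{m_\star/\tau}.$$
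These bounds are summable over $i,j$ without a logarithmic loss. Together with the Schur and size bounds, they give
$$\|\Psi\|_{\mathsf{HS}}\le C\sqrt{m_\star/\tau^3},\qquad\|\Psi\|_{\mathsf S}\le Ct^2/\tau,\qquad\|\Psi\|_\infty\le Ctm_\star/\tau^3.$$
In (8), we have $\|\Psi\|_{\mathrm{op}}\le C\|\Psi\|_{\mathsf S}$ and $B_\Psi^2\le C\|\Psi\|_{\mathsf S}\|\Psi\|_\infty$. The third term is therefore controlled by the geometric mean of our bounds on the second and fourth. Taking $x$ proportional to $t$ bounds the third line by $C(e_\tau+t^3/N+t^2e_\tau^2)$. Altogether, w.o.p.,
$$\Big|\hat U_\tau-\int\omega\Delta^2d\nu\Big|\le Ce_\tau+Ct^CN^{-1/2-c}.\tag{13}$$

**Cubic term.** Let $\Delta_j=\hat\Delta_j(\mu)$. By Proposition 2 and (11), $\|\Delta_j\|_4\lessapprox m_j^{-\gamma}$ and $\sum_{j\ge0}\Delta_j=\Delta$ in $L^4(\nu)$. By Hölder's inequality, the mean of (5) differs from $\int\omega^2\Delta^3d\nu$ by
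$$\lessapprox\sum_{m_{j_1}m_{j_2}m_{j_3}>N^\zeta}(m_{j_1}m_{j_2}m_{j_3})^{-\gamma}\lessapprox N^{-\gamma\zeta}.$$

There are $O(t^3)$ summands in (5). Consider one, and assume by symmetry that $j_1\le j_2\le j_3$. Denote its three independent factors by $\hat a_1,\hat a_2,\hat a_3$ and their means by $a_1,a_2,a_3$. Then
$$\hat a_1\hat a_2\hat a_3-a_1a_2a_3=(\hat a_1-a_1)a_2a_3+\hat a_1(\hat a_2-a_2)a_3+\hat a_1\hat a_2(\hat a_3-a_3).$$
We have $\|a_l\|_4^2\lessapprox m_0/N$, and (9) gives $\|\mathbb E\hat a_l^2\|_2\lessapprox m_{j_l}/N$. By independence and Cauchy–Schwarz, the coefficient of each centered factor above has expected squared $L^2(\nu)$ norm $\lessapprox m_{j_1}m_{j_2}/N^2$. Applying (10) conditionally on that coefficient shows that the summand has variance
$$\lessapprox\frac{m_{j_1}m_{j_2}}{N^3}\le N^{2\zeta/3-3}=N^{-2\gamma\zeta}.$$

Thus (5) has root mean squared error $v\lessapprox N^{-\gamma\zeta}$. By Chebyshev's inequality, the median of $t$ independent copies errs by more than $uv$ with probability at most $(2/u)^t$. Hence, w.o.p.,
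$$\Big|\hat V_\tau-\int\omega^2\Delta^3d\nu\Big|\lessapprox N^{-9\gamma/(2+6\gamma)}.\tag{14}$$

**Summing over strata.** By (11), the remainder in (4) satisfies $\int\Delta^4d\nu\lessapprox N^{-4\gamma/(1+2\gamma)}$. Let $\bar\alpha=\alpha\wedge\frac12$. Both $4\gamma/(1+2\gamma)$ and $9\gamma/(2+6\gamma)$ strictly exceed $\bar\alpha$. Indeed, they exceed $\alpha$ when $\gamma=\beta$, and they equal $4/7$ and $9/16$ when $\gamma=1/5$.

By (13) and (14), the total error from the strata is therefore at most
$$C\sum_{\tau\in\mathcal T}\tau e_\tau+Ct^C\sum_{\tau\in\mathcal T}\tau(n\tau^2)^{-\bar\alpha-c}.$$
The first sum is at most $C(\sqrt t/n)^\alpha$, because $3\alpha/2\le6/7<1$. In the second, $n\tau^2\ge n^{2\eta}$ and $2\bar\alpha\le1$, so that term is at most $Ct^Cn^{-\bar\alpha-2\eta c}$. This is within the claimed bound. On $\Omega_0$, the entire Taylor remainder is at most $C\int_{\Omega_0}\Delta^2$, which is controlled by (12).

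It remains to replace $(\mu_n-\mu)\log\hat g$ by $(\mu_n-\mu)\log g$. The function $\log(\hat g/g)$ is bounded by $2b$, and its $L^2(\mu)$ norm is at most $Cn^{-c}$ by (11) and (12). Bernstein's inequality bounds the cost of this replacement by $Cn^{-1/2-c}$ w.o.p., after decreasing $c$. $\square$

We now prove the upper bound. Apply Lemma 2 with a union bound over $\mathcal N$, and use (3). With probability at least $1-C/n$, the quantity (6) equals
$$\max_{(A,B)\in\mathcal N}\mu_n\iota_{A,B}+O\big((\sqrt t/n)^\alpha+n^{-1/2-c}\big).\tag{15}$$
By Proposition 1, $\max_{\mathcal N}\mu\iota_{A,B}$ is within $C/n$ of the mSMI.

We control the remaining empirical process by chaining. The information densities are bounded by $4b$. For each $j\ge1$, Proposition 1 provides a $C2^{-j}$-net of them in $L^2(\mu)$ with at most $2^{Cj}$ elements. Let $\mathsf p_j$ be a nearest-point map onto this net.

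For $L\ge2$ functions bounded by $C$ and of $L^2(\mu)$ norm at most $v$, Bernstein's maximal inequality [19, Lemmas 2.2.9 and 2.2.10] gives
$$\mathbb E\max_\phi|(\mu_n-\mu)\phi|\le C\Big(v\sqrt{\frac{\log L}n}+\frac{\log L}n\Big).$$
Apply this to the links $\mathsf p_{i+1}\iota-\mathsf p_i\iota$ for $j\le i<\lceil\log_2n\rceil$, and to the at most $n^C$ final residuals, whose norms are $O(1/n)$. For $j\le\log_2n$, we obtain
$$\mathbb E\max_{(A,B)\in\mathcal N}\big|(\mu_n-\mu)(\iota_{A,B}-\mathsf p_j\iota_{A,B})\big|\le C\Big(2^{-j}\sqrt{\frac jn}+\frac{t^2}n\Big).\tag{16}$$
The net for $j=1$ has bounded size, so $\mathbb E\max_{\mathcal N}|(\mu_n-\mu)\iota_{A,B}|\le Cn^{-1/2}$.

Since $0\le\overline{\mathsf{SI}}_k\le\mathsf D_{\mathsf{KL}}(\mu\|\mathrm{Unif}(\mathcal Z))\le2b$, clipping cannot increase the error. It also limits the contribution of the exceptional event to $C/n$. Finally, $\alpha=2s/(2s+k)$ if $s\le2k/3$, and $\alpha=4/7>1/2$ otherwise. In both cases the risk is at most $C\varepsilon_n$. $\square$

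### A.4 Proof of Theorem 1: Lower Bound

We use the random-sign mixture method [7, 16], with an additional random rotation. Constants here may also depend on $M$ and the supports. Assume without loss of generality that $d_x>k$. After translating, $\mathcal Z$ contains the centered ball of radius $\varrho\sqrt d$, for some $\varrho\in(0,1]$.

**Perturbations.** Let $u=(x_1,\dots,x_k,y_1,\dots,y_k)$, and let $w$ collect the other coordinates. Fix nonzero smooth functions $\psi$ and $\chi$, compactly supported in $(0,1)$ and $(-\varrho,\varrho)^{d-2k}$, with $\int\psi=0$, $|\psi|\le1$, and $0\le\chi\le1$. For $h\le\varrho$ and $v\in\{0,\dots,\lfloor\varrho/h\rfloor-1\}^{2k}$, put
$$\psi_v(z)=\chi(w)\prod_{l=1}^{2k}\psi(u_l/h-v_l).$$
These functions have disjoint supports. Let $O_\vartheta$ rotate the $(x_1,x_{k+1})$-plane by the angle $\vartheta$. For signs $\varsigma=(\varsigma_v)$, define on $\mathcal Z$
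$$f_{\vartheta,\varsigma}(z)=|\mathcal Z|^{-1}\Big(1+\rho\sum_v\varsigma_v\psi_v(O_\vartheta z)\Big).$$

Both marginals are uniform, so $\mathsf I(X;Y)\le\rho^2$. Derivatives of the perturbation of order $j\le\lfloor s\rfloor+1$ are at most $C\rho h^{-j}$. Since $b>|\log|\mathcal Z||$, these distributions belong to $\mathcal P^s(M,b)$ whenever $0\le\rho\le c_0h^s$, for a small enough $c_0$.

The $u$-coordinates of $O_\vartheta(X,Y)$ form an admissible pair of projections. Their joint density is at $L^1$ distance at least $c\rho$ from the product of its marginals. Pinsker's inequality gives
$$\overline{\mathsf{SI}}_k(X;Y)\ge c\rho^2.\tag{17}$$

**Parametric term.** Fix $h=\varrho$ and $\vartheta=0$, with the single sign equal to $1$. The mSMI is convex in $\rho$, being a supremum of KL divergences from fixed measures, and it vanishes at $\rho=0$. Let $\rho_0=c_0\varrho^s/2$. By convexity and (17), the values at $\rho_0$ and $\rho_0(1+n^{-1/2})$ differ by at least $cn^{-1/2}$. The corresponding $n$-sample laws have bounded KL divergence. Le Cam's two-point inequality gives risk at least $cn^{-1/2}$.

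**Nonparametric term.** For large $n$, take
$$h=(\log n/n^2)^{1/(4s+2k)},\qquad\rho=c_0h^s,\qquad\kappa=n\rho^2,$$
so that $\kappa^2h^{2k}=c_0^4\log n$. Draw independent uniform signs, and draw $\vartheta$ uniformly from $h^{1/4}\mathbb Z\cap[0,1]$. Let $P_1$ be the resulting mixture of $n$-sample laws, and let $P_0$ be the $n$-sample uniform law. With an independent copy $(\vartheta',\varsigma')$,
$$\int\Big(\frac{dP_1}{dP_0}\Big)^2dP_0=\mathbb E\big(1+\rho^2\varsigma^\intercal\Gamma\varsigma'\big)^n\le\mathbb E\,e^{\kappa\,\varsigma^\intercal\Gamma\varsigma'},$$
where $\Gamma_{vv'}=|\mathcal Z|^{-1}\int\psi_v(O_\vartheta z)\psi_{v'}(O_{\vartheta'}z)\,dz$.

If $\vartheta=\vartheta'$, then $\Gamma$ is diagonal and $\|\Gamma\|_{\mathsf{HS}}^2\le Ch^{2k}$. Since $\cosh x\le e^{x^2/2}$, this case contributes at most $h^{1/4}n^{Cc_0^4}$. This tends to zero if $c_0$ is small enough.

If $\vartheta\ne\vartheta'$, then $|\sin(\vartheta-\vartheta')|\ge ch^{1/4}$. An entry of $\Gamma$ vanishes unless $v_l=v'_l$ for all $l\ge2$, which leaves at most $Ch^{-2k-1}$ entries. In the rotation plane, the two strips of width $h$ intersect in area $h^2/|\sin(\vartheta-\vartheta')|$. Each entry is thus at most $Ch^{2k+3/4}$ in absolute value, and
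$$\kappa^2\|\Gamma\|_{\mathsf{HS}}^2\le C\kappa^2h^{2k+1/2}\le Ch^{1/2}\log n\to0.$$
Replacing first $\varsigma$ and then $\varsigma'$ by standard Gaussian vectors can only increase the conditional expectation. It is therefore at most
$$\det(\mathrm I-\kappa^2\Gamma^\intercal\Gamma)^{-1/2}\le\big(1-\kappa^2\|\Gamma\|_{\mathsf{HS}}^2\big)^{-1/2}=1+o(1).$$

It follows that the total variation distance between $P_1$ and $P_0$ tends to zero. The mSMI is zero under the uniform law and satisfies (17) under every alternative. Every estimator thus has worst-case risk at least
$$c\,h^{2s}=c\big(\sqrt{\log n}/n\big)^{2s/(2s+k)}$$
for large $n$. The parametric bound covers the remaining $n$ after decreasing $c$. $\square$

### A.5 Proof of Corollary 1

For $\iota\in\mathcal I$, let $\iota^{(n)}$ be a nearest element of $\{\iota_{A,B}:(A,B)\in\mathcal N\}$, so that $\|\iota^{(n)}-\iota\|_{L^2(\mu)}\le C/n$. Put $\mathbb G_n(\iota)=\sqrt n(\mu_n-\mu)\iota^{(n)}$. The main sample has size $n(1-o(1))$, so the central limit theorem gives finite-dimensional convergence to $\mathbb G$.

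Combine (16) with Bernstein's maximal inequality for pairs in the $j$th net at distance $O(2^{-j})$. This gives
$$\limsup_{n\to\infty}\ \mathbb E\sup_{\|\iota-\iota'\|_{L^2(\mu)}\le2^{-j}}|\mathbb G_n(\iota)-\mathbb G_n(\iota')|\le C2^{-j}\sqrt j.$$
Hence $\mathbb G_n$ converges weakly in $\ell^\infty(\mathcal I)$ to $\mathbb G$, which has continuous paths.

For $s>k/2$ we have $\alpha>1/2$. By (15), $\sqrt n$ times the error of (6) equals
$$\sup_{\iota\in\mathcal I}\Big\{\sqrt n\big(\mu\iota-\overline{\mathsf{SI}}_k\big)+\mathbb G_n(\iota)\Big\}+o_{\mathbb P}(1).$$
If deterministic functions $x_n$ converge uniformly to a continuous $x$, compactness of $\mathcal I$ shows that this supremum, with $x_n$ in place of $\mathbb G_n$, tends to $\max_{\mathcal I^\star}x$. The extended continuous mapping theorem [19, Theorem 1.11.1] gives the claimed limit before clipping.

If the mSMI is positive, clipping is inactive with probability tending to one. If it is zero, then $\mathcal I=\{0\}$, the limit is zero, and clipping only reduces the error. $\square$

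### A.6 Proof of Proposition 3

Let $\mathcal Y=[-1,1]$, and consider the disc $\mathcal D=\{\|x\|\le1\}$ and the annulus $\mathcal A=\{2\le\|x\|\le\sqrt5\}$, each of area $\pi$. Fix a smooth $\chi:\mathbb R^2\to[-1,1]$ equal to $1$ on $\mathcal D$ and to $-1$ for $\|x\|\ge2$. For compact $\mathcal X\subset\mathcal D\cup\mathcal A$ with $|\mathcal X|\ge\pi/2$, use the density
$$f(x,y)=\frac{1+\chi(x)y/2}{2|\mathcal X|}.$$
All these distributions belong to $\mathcal P^s(M,b)$ for common $M,b$, with $\mathcal U=\mathbb R^2\times(-3/2,3/2)$. The sign $\chi(X)$ is sufficient for $Y$. Hence, whenever it is almost surely determined by the first coordinate $X^{(1)}$,
$$\overline{\mathsf{SI}}_1(X;Y)=\mathsf I(X;Y)=\mathsf I(\chi(X);Y).\tag{18}$$

**Proof of 1.** Let $\mathcal X$ be the union of the right half of $\mathcal D$ and the left half of $\mathcal A$. Then (18) holds, both marginals are uniform, and $d\mu/d(\mu_X\otimes\mu_Y)=1+\chi(x)y/2$.

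Take any critic $\phi$ in the neural class, with first projection $A$, and let $\rho_\phi=e^\phi/(\mu_X\otimes\mu_Y)e^\phi$. Set $\epsilon=1/(40a_\ell)$. By central symmetry, the slab $\{|A^\intercal x|\le\epsilon\}$ meets both parts of $\mathcal X$ in area at least $c\epsilon$.

Fix $y\in[1/2,1]$. Across the slab, $\rho_\phi(\cdot,y)$ varies by a factor of at most $e^{1/10}<9/8$. It is therefore either at least $1$ throughout or at most $9/8$ throughout. The true ratio is at most $3/4$ on the annulus and at least $5/4$ on the disc. The two ratios thus differ by at least $c\epsilon$ in $L^1(\mu_X\otimes\mu_Y)$. By Pinsker's inequality,
$$\mathsf I(X;Y)-\Big(\mu\phi-\log(\mu_X\otimes\mu_Y)e^\phi\Big)=\mathsf D_{\mathsf{KL}}\big(\mu\,\big\|\,\rho_\phi\cdot(\mu_X\otimes\mu_Y)\big)\ge c\,a_\ell^{-2}.$$

For fixed $\ell$, the critics are uniformly bounded and Lipschitz, so they admit finite nets in the supremum norm. Both averages in the empirical DV objective have variance $O(1/n)$, since each negative pair shares observations with at most two others. The neural estimator therefore converges in probability to the supremum of the population objective, and the claim follows.

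**Proof of 2.** Let $\mu_\circ$ correspond to $\mathcal X=\mathcal D\cup\mathcal A$, and let $I_\circ=\mathsf I(\chi(X);Y)$ under this law. By rotational invariance, its mSMI is
$$\mathsf I(X^{(1)};Y)=I_\circ-\mathsf I(\chi(X);Y\,|\,X^{(1)})=:I_\circ-c_\circ.$$
Here $c_\circ>0$, since both signs are possible whenever $|X^{(1)}|<1$.

Now cut $\{|x_1|\le\sqrt5\}$ into $L$ equal closed vertical strips. In each, keep either the part in $\mathcal D$ or the part in $\mathcal A$, according to independent fair coins. As $L\to\infty$, the retained areas of $\mathcal D$ and $\mathcal A$ both tend to $\pi/2$ in probability. Condition on both being at least $\pi/4$. Identity (18) applies to every resulting support, so the mSMI tends to $I_\circ$ in probability.

Fix $n$ points of $(\mathcal D\cup\mathcal A)\times\mathcal Y$ with distinct first coordinates. For large $L$ they lie in different strips, and fixing the corresponding coins changes the areas by $O(n/L)$. The mixture density of the sample therefore converges almost everywhere to
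$$2^{-n}(2\pi)^{-n}\prod_{i=1}^n\big(1+\chi(x_i)y_i/2\big),$$
which is the density of $\mu_\circ^{\otimes n}$. By Scheffé's lemma, the convergence holds in total variation. The mSMI values remain separated by $c_\circ-o_{\mathbb P}(1)$. Hence every $T$ has risk at least $c_\circ/8$ under $\mu_\circ$ or under one of the distributions in the mixture. $\square$
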